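\documentclass[english]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\mf}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\allowdisplaybreaks

\begin{document}

\title{On-Policy Reinforcement Learning with AMSGrad Is Stable in Dimension Three and Can Diverge in Dimension Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known guarantees for temporal difference (TD) learning with AMSGrad, the standard convergent variant of Adam, rely on projecting the iterates onto a bounded set. We study what happens without the projection. We construct finite problems with zero rewards and four value parameters on which AMSGrad drives on-policy learning to infinity, although the plain TD update converges almost surely. This happens for linear SARSA, for a two time-scale actor-critic with a linear critic, and for policy evaluation with a homogeneous nonlinear approximator. It happens for every choice of the TD hyper-parameters, with probability arbitrarily close to one from a large enough initial parameter. The dimension is sharp: with at most three parameters, or at most three separately adapted learning rates, the iterates are almost surely bounded under any sequence of exploring policies. For a fixed policy and linear features there is no such threshold. In that case unprojected TD-AMSGrad converges in every dimension for all constant momentum parameters, and its averaged iterate has mean squared error $\mathcal O(1/T)$.
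\end{abstract}

\section{Introduction}

Most reinforcement learning (RL) algorithms have two parts. One improves a policy, by policy gradient (PG) or by acting greedily. The other estimates the value of that policy by temporal difference (TD) learning. With function approximation, TD learning can diverge when its data come from a different policy \citep{baird}. The classical remedy is to learn on-policy. With linear features, policy evaluation then converges \citep{tvr}, episodic SARSA approaches a bounded region \citep{gordon}, and the critic of an actor-critic method tracks a slowly changing actor \citep{konda}.

These results concern the plain stochastic approximation update, whereas practical agents are usually trained with Adam \citep{adam}. \citet{xiong} began the analysis of this practice. They proved convergence rates under Markovian sampling for PG and for TD learning with AMSGrad, the modification of Adam that \citet{reddi} introduced to restore convergence. They treat the two parts separately. Their TD results assume a fixed policy, linear features, a geometrically decaying momentum parameter, and a projection onto a ball known to contain the solution. They leave constant hyper-parameters and more general value approximators open.

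A projection is rarely used in practice, and it rules out the failure that on-policy learning is meant to prevent. \emph{This paper asks whether on-policy learning remains stable when the plain update is replaced by AMSGrad.} The answer depends on the number of parameters.

\subsection{Our Contribution}

(1) AMSGrad can make on-policy learning diverge in every dimension $d\ge4$ (Theorem~\ref{thm:div}). We show this for linear SARSA, for the actor-critic obtained by coupling the PG and TD updates of \citet{xiong}, and for policy evaluation with a homogeneous nonlinear approximator. In each case a single finite problem works for all TD hyper-parameters, and the plain update converges on it.

(2) No such example exists for $d\le3$ (Theorem~\ref{thm:three}). The proof allows arbitrary history-dependent policies and needs no mixing assumption. It also gives a safeguard in any dimension, which is to share the adaptive denominators within at most three groups of coordinates.

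(3) For a fixed policy and linear features, TD-AMSGrad converges without projection for every $d$ and all constant momentum parameters (Theorem~\ref{thm:fixed}). With stepsize $\alpha/\sqrt t$, for any $\alpha>0$, the averaged iterate has mean squared error $\mathcal O(1/T)$. The projected algorithm of \citet{xiong} was shown to attain $\mathcal O(\log T/\sqrt T)$.

Each result rests on a different function of the parameter $\theta$ and the diagonal matrix $H$ of denominators. Divergence follows from the approximate conservation of $3\theta^TH\theta-\Tr H^3$. Stability for $d\le3$ follows from the potential $\theta^TH\theta/\det H$. The fixed-policy result uses $p^TH^{-1}p$, where $p$ is a moving average of the observed pseudo-gradients.

\subsection{Related Work}

\textbf{Adaptive TD learning:} Besides \citet{xiong}, \citet{sun} analyze a projected TD method with one scalar adaptive stepsize. \citet{anhuo} show that Adam and RMSProp displace the TD fixed point, and prove convergence on the event that the iterates stay near the displaced point. Their effect comes from a denominator that keeps fluctuating with the data. The denominators of AMSGrad never decrease, and the instability found here has a different cause.

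\textbf{Stability of plain on-policy methods:} \citet{zhang} give convergence rates to a bounded region for projected SARSA. For unprojected policy evaluation, \citet{leeorabona} obtain an $\tilde{\mathcal O}(1/T)$ rate with a stepsize that depends on the mixing time. Without that knowledge their constants are doubly exponential in the mixing time. \citet{li} use exponentially decaying stepsizes to reduce the need for tuning. Theorem~\ref{thm:fixed} needs no tuning and has polynomial constants, which we do not optimize. For nonlinear approximators, \citet{tvr} give a spiral on which plain TD diverges, and \citet{bb} show that homogeneity yields a stability property. Our nonlinear example is also built from a sine and a cosine, but it is homogeneous and plain TD converges on it.

\textbf{AMSGrad in optimization:} AMSGrad converges on smooth objectives with bounded gradients \citep{chen}, and it has sublinear regret with constant momentum on bounded domains \citep{alacaoglu}. Its scalar version can be slow under unbounded noise \citep{yang}. \citet{orabonapal} show that mirror descent with a changing regularizer can fail on unbounded domains against adversarial losses. A changing metric is also the source of our examples, but here the change is generated by the iterates themselves.

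\textbf{Techniques that we borrow:} We handle Markovian noise through the Poisson equation \citep{bmp}. Pathwise arguments along a TD trajectory go back to \citet{schapire}, and their combination with Euler's identity follows the mean-field argument of \citet{bb}. Using the norm of a vector field as its Lyapunov function is the method of \citet{krasovskii}.

\section{Preliminary}

\subsection{Markov Decision Process}

Consider a Markov decision process (MDP) with countably many state-action pairs $z=(s,a)$, discount factor $\gamma\in(0,1)$, and rewards $|r(z)|\le r_{\max}$. The agent follows one trajectory $z_1,z_2,\dots$. Let $\mf_t$ be the history up to $z_t$. The next action $a_{t+1}$ is drawn from $\pi_t(\cdot|s_{t+1})$, where the policy $\pi_t$ is $\mf_t$-measurable.

Action values are approximated by $Q(z;\theta)$, $\theta\in\R^d$, with gradient $\phi(z;\theta)$. The approximator is \emph{linear} if $Q(z;\theta)=\phi(z)^T\theta$. The on-policy TD pseudo-gradient is
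\begin{equation}\label{eq:g}
g_t=\big(Q(z_t;\theta_t)-r(z_t)-\gamma Q(z_{t+1};\theta_t)\big)\,\phi(z_t;\theta_t).
\end{equation}
The \emph{plain} update is $\theta_{t+1}=\theta_t-\alpha_tg_t$. Throughout, $\alpha_t=\alpha t^{-\nu}$ with $\alpha>0$ and $\nu\in[0,1)$.

\subsection{Update Rule of AMSGrad}

Fix constants $\beta_1,\beta_2\in[0,1)$ and $\eps>0$, and set $m_0=v_0=\hat v_0=0$. TD-AMSGrad is
\begin{equation}\label{eq:ams}
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,& v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
\hat v_t&=\max(\hat v_{t-1},v_t),& \theta_{t+1}&=\theta_t-\alpha_tH_t^{-1}m_t,
\end{aligned}
\end{equation}
where $h_t=\sqrt{\hat v_t}+\eps$ and $H_t=\operatorname{diag}(h_t)$. \citet{xiong} put $\hat v_{t-1}$ in place of $v_{t-1}$ in the recursion for $v_t$. Our results cover both versions, because we use the denominators only through the following lemma.

\begin{lemma}\label{lem:ams}
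Let $B=(1-\beta_2)^{-1/2}$. For all $t$ and $i$:
\begin{enumerate}
\item[(i)] $\eps\le h_{t-1,i}\le h_{t,i}$ and $|m_{t,i}|\le Bh_{t,i}$, so that $\norm{\theta_{t+1}-\theta_t}_\infty\le B\alpha_t$;
\item[(ii)] $h_{t,i}\le\max\{h_{t-1,i},\,\eps+|g_{t,i}|\}$;
\item[(iii)] if $|g_{k,i}|\ge x$ at $n$ consecutive times $k\le t$, then $h_{t,i}\ge\sqrt{1-\beta_2^n}\,x$.
\end{enumerate}
\end{lemma}

\subsection{Notations}

The norm $\norm{\cdot}$ is Euclidean, $e_i$ is the $i$th coordinate vector, and $\one$ is the all-ones vector. Squares, roots and maxima of vectors are taken coordinatewise. We write $\tau_t=\sum_{k<t}\alpha_k$ and $W_t=\theta_t^TH_{t-1}\theta_t$. The initial parameter $\theta_1$ is deterministic.

\section{Stability of On-Policy AMSGrad under Markovian Sampling}

\subsection{SARSA-AMSGrad and AC-AMSGrad}

Different choices of $\pi_t$ turn \eqref{eq:g}--\eqref{eq:ams} into different algorithms. In \emph{SARSA-AMSGrad}, $\pi_t$ picks a uniformly random action with probability $\varrho\in(0,1)$, and otherwise a maximizer of $Q((s,\cdot);\theta_t)$.

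In the actor-critic method \emph{AC-AMSGrad}, $\pi_t=\pi_{w_t}$ belongs to a parametric class. The actor runs AMSGrad on the same trajectory, with the critic's estimate in the policy gradient:
\[
g'_t=Q(z_{t+1};\theta_t)\,\nabla_w\log\pi_{w_t}(a_{t+1}|s_{t+1}),\qquad w_{t+1}=w_t+\alpha'_t\,m'_t/h'_t .
\]
Here $m'_t$ and $h'_t$ are formed from $g'_t$ as in \eqref{eq:ams}, with constants $\beta_1',\beta_2',\eps'$, and $\alpha'_t=\alpha't^{-\nu'}$ with $\nu'\in(0,1)$. The usual two time-scale regime is $\nu'>\nu$.

\subsection{Technical Assumptions}

\begin{assumption}\label{asp:hom}
For every $z$, the function $Q(z;\cdot)$ is $1$-Lipschitz and positively homogeneous of degree one. Moreover, $\norm{\phi(z;\theta)}\le1$ and $\phi(z;\theta)^T\theta=Q(z;\theta)$.
\end{assumption}

The conditions on $\phi$ are automatic wherever $Q(z;\cdot)$ is differentiable. Linear approximators with $\norm{\phi(z)}\le1$ are the main example.

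\begin{assumption}\label{asp:exc}
There are $n_0\ge1$ and $\omega_0>0$ such that, for all $t$ and all unit vectors $u$,
\[
\E\Big[\sum_{k=t+1}^{t+n_0}Q(z_k;u)^2\,\Big|\,\mf_t\Big]\ge\omega_0 .
\]
\end{assumption}

This is the usual full-rank condition, stated for changing policies. It holds for linear SARSA in a finite MDP if the features span $\R^d$ and the uniform policy induces an irreducible chain.

\subsection{Divergence in Dimension Four}

\begin{theorem}\label{thm:div}
(Divergence for $d\ge4$) Let $d\ge4$, and consider any one of the following methods:
\begin{enumerate}
\item[(a)] SARSA-AMSGrad with linear features and any given $\varrho\in(0,1)$;
\item[(b)] AC-AMSGrad with a linear critic;
\item[(c)] TD-AMSGrad for a fixed policy, with an approximator that is smooth on $\{\theta\ne0\}$.
\end{enumerate}
There are a finite MDP with zero rewards, an approximator and a constant $c>0$ with the following properties. Assumptions~\ref{asp:hom} and~\ref{asp:exc} hold under every sequence of policies. For all $\alpha,\eps>0$, all $\beta_1,\beta_2,\nu\in[0,1)$, all $\delta\in(0,1)$ and all sufficiently large $R$, the run from $\theta_1=Re_1$ satisfies
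\[
\Pr\Big(\norm{\theta_t}\ge c\Big(R+\sum_{k<t}\alpha_k\Big)\ \text{ for all }t\Big)\ge1-\delta .
\]
In (b), the construction includes $w_1$ and a smooth policy class with bounded and Lipschitz score function. The actor's $\beta_1',\beta_2',\eps',\nu'$ are arbitrary, and $\alpha'$ is any sufficiently small number, fixed before $R$.
\end{theorem}

The true value function in these problems is zero and is represented exactly by $\theta=0$. By Lemma~\ref{lem:ams}(i), the growth in the theorem is the fastest that AMSGrad allows, up to a constant.

Reducing the stepsize does not help. In (a) and (c), multiplying $\theta_1$, $\alpha$ and $\eps$ by a common factor only rescales the trajectory. The theorem therefore also says that the run from $\theta_1=e_1$ diverges with probability tending to one as $\alpha$ and $\eps$ shrink proportionally. Slowing the actor does not help either, since (b) includes $\alpha'<\alpha$ and $\nu'>\nu$.

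The following idealized calculation explains the number four. Suppose that $H\dot\theta=f(\theta)$ with $\theta^Tf(\theta)=0$, and that $h_i$ is the running maximum of $|\theta_i|$. Then $h_i$ increases only when $h_i=|\theta_i|$, so
\[
\mathrm d(\theta^TH\theta)=\sum_i\theta_i^2\,\mathrm dh_i=\sum_ih_i^2\,\mathrm dh_i .
\]
Hence $3\theta^TH\theta-\Tr H^3$ is conserved. Suppose that it is zero. Whenever $\theta$ lies on the $i$th axis, we have $h_i^3\ge h_i\theta_i^2=\frac13\Tr H^3$. A tour of all $d$ axes therefore multiplies $\Tr H^3$ by at least $d/3$. The proof in Appendix~\ref{app:div} builds problems on which the actual algorithm makes such tours forever.

\subsection{Stability in Dimension Three}

By \emph{grouped} AMSGrad we mean the variant in which the coordinates are partitioned into groups, and the update of $\theta$ uses for each coordinate the largest denominator in its group.

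\begin{theorem}\label{thm:three}
(Stability for $d\le3$) Suppose that Assumptions~\ref{asp:hom} and~\ref{asp:exc} hold and $\nu\in(0,1)$. Run TD-AMSGrad with $d\le3$, or its grouped variant with at most three groups and any $d$. Then $\sup_t\norm{\theta_t}<\infty$ almost surely, for all $\alpha,\eps,\beta_1,\beta_2$ and $\theta_1$. If the rewards are zero, then $\theta_t\to0$ almost surely.
\end{theorem}

Apart from Assumption~\ref{asp:exc}, the policies are unrestricted. Together, the two theorems show that each of the methods (a)--(c) is stable on all problems satisfying Assumptions~\ref{asp:hom} and~\ref{asp:exc} if and only if $d\le3$.

\subsection{Comparison with the Plain Update}

The next observation, in the spirit of \citet{gordon} and \citet{bb}, confirms that the optimizer causes the divergence in Theorem~\ref{thm:div}.

\begin{proposition}\label{prop:plain}
Suppose that Assumptions~\ref{asp:hom} and~\ref{asp:exc} hold, the rewards are zero and $\nu\in(0,1)$. Then the plain update satisfies $\theta_t\to0$ almost surely, for all $d$, $\alpha$ and $\theta_1$.
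\end{proposition}

\section{Convergence of Linear TD-AMSGrad for a Fixed Policy}

Each example in Theorem~\ref{thm:div} uses a changing policy or a nonlinear approximator. We now show that one of the two is necessary.

\subsection{Technical Assumptions}

\begin{assumption}\label{asp:fixed}
The approximator is linear with $\norm{\phi(z)}\le1$. The sequence $(z_t)$ is a Markov chain with kernel $P$ and stationary law $\mu$, and
\[
t_{\rm mix}:=1+\sup_z\sum_{k\ge1}\norm{P^k(z,\cdot)-\mu}_{TV}<\infty,\qquad \E_\mu[\phi\phi^T]\succeq\omega I\quad\text{for some }\omega>0 .
\]
\end{assumption}

The geometric mixing assumed by \citet{xiong} implies $t_{\rm mix}<\infty$. Let $A=\E_\mu[\phi(z_1)(\phi(z_1)-\gamma\phi(z_2))^T]$ and $\bar\omega=(1-\gamma)\omega$. Then $\norm A\le2$, and stationarity and the Cauchy--Schwarz inequality give $x^TAx\ge\bar\omega\norm x^2$. The TD fixed point $\theta^*=A^{-1}\E_\mu[r\phi]$ therefore has norm at most $r_{\max}/\bar\omega$.

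\subsection{Convergence of TD-AMSGrad}

\begin{theorem}\label{thm:fixed}
(Convergence without projection) Suppose that Assumption~\ref{asp:fixed} holds and $\nu\in(0,1)$. For all $d,\alpha,\eps,\beta_1,\beta_2$ and $\theta_1$, TD-AMSGrad satisfies $\theta_t\to\theta^*$ almost surely. Moreover, for all $\delta\in(0,1)$ and $T\ge1$,
\begin{align*}
&\Pr\Big(\sup_t\norm{\theta_t-\theta^*}>K\log^4(e/\delta)\Big)\le\delta,\\
&\E\Big\|\frac1T\sum_{t=1}^T\theta_t-\theta^*\Big\|^2\le K\big(T^{-1}+T^{-2\nu}+T^{2\nu-2}\big).
\end{align*}
Here $K$ is a fixed polynomial in $d$, $t_{\rm mix}$, $\bar\omega^{-1}$, $r_{\max}$, $\norm{\theta_1}$, $\alpha$, $\alpha^{-1}$, $\nu^{-1}$, $(1-\nu)^{-1}$, $(1-\beta_1)^{-1}$, $(1-\beta_2)^{-1}$, $\eps$ and $\log(1+1/\eps)$.
\end{theorem}

For $\nu=1/2$ the error is $\mathcal O(1/T)$, which is the optimal order already for estimating a mean. This settles the question of constant hyper-parameters raised by \citet{xiong}. Their bounds are inversely proportional to a lower bound on the denominators. The corresponding quantity $\eps$ enters Theorem~\ref{thm:fixed} only through $\log(1/\eps)$ when it is small.

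\section{Conclusion}

The running maximum of AMSGrad is enough to make linear policy evaluation converge without projection or tuning. Once the policy changes or the approximator is nonlinear, it guarantees stability only with at most three separately adapted learning rates. Guarantees for an adaptive actor and an adaptive critic, proved separately, thus do not imply that their combination is stable.

Our examples are worst-case constructions with $\gamma$ close to one, and they do not show how often the instability occurs in practice. It remains open to find the smallest discount factor at which it can occur, and to give a finite-time version of Theorem~\ref{thm:three}.

\newpage
\appendix
\noindent\textbf{\Large Supplementary Materials}

\medskip\noindent Symbols introduced inside the proof of a theorem are local to that proof.

\section{Supporting Lemmas}

\textbf{Proof of Lemma~\ref{lem:ams}:} For $k\le t$ we have $(1-\beta_2)g_k^2\le v_k\le\hat v_t$. Also, $m_t$ is a combination of $g_1,\dots,g_t$ with nonnegative weights of sum at most one. This gives (i). Both versions of the recursion satisfy
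\[
\beta_2v_{t-1}+(1-\beta_2)g_t^2\le v_t\le\max(\hat v_{t-1},g_t^2).
\]
The right inequality gives (ii), and iterating the left one gives (iii). \qed

\begin{lemma}\label{lem:dec}
Let $M(z;\theta)$ be a function and $\bar g_t$ an $\mf_t$-measurable vector such that
\[
\E[g_t+M(z_{t+1};\theta_t)\,|\,\mf_t]=M(z_t;\theta_t)+\bar g_t .
\]
Then
\begin{equation}\label{eq:dec}
m_t-\bar g_t=D_{t+1}+\zeta_t-\zeta_{t+1}+\xi_t,
\end{equation}
where $D_{t+1}=g_t+M(z_{t+1};\theta_t)-M(z_t;\theta_t)-\bar g_t$ is a martingale difference and
\[
\zeta_t=M(z_t;\theta_t)+\tfrac{\beta_1}{1-\beta_1}m_{t-1},\qquad \xi_t=M(z_{t+1};\theta_{t+1})-M(z_{t+1};\theta_t).
\]
Moreover, with sums over $t'\le k<t$,
\begin{equation}\label{eq:decsum}
\Big\|\sum\alpha_k(m_k-\bar g_k-D_{k+1})\Big\|\le2\alpha_{t'}\max_{t'\le k\le t}\norm{\zeta_k}+\sum\alpha_k\norm{\xi_k}.
\end{equation}
\end{lemma}

\begin{proof}
The momentum recursion can be written as
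\begin{equation}\label{eq:mom}
m_t=g_t+\tfrac{\beta_1}{1-\beta_1}(m_{t-1}-m_t).
\end{equation}
Substituting the definitions gives \eqref{eq:dec}. Summation by parts gives \eqref{eq:decsum}, since $\alpha_k$ is nonincreasing.
\end{proof}

We also use Abel's inequality
\begin{equation}\label{eq:abel}
\Big|\sum_ky_k^Tx_k\Big|\le\Big(\max_k\norm{y_k}+\sum_k\norm{y_{k+1}-y_k}\Big)\max_l\Big\|\sum_{k\le l}x_k\Big\|,
\end{equation}
and the following identity, which comes from $H_k(\theta_{k+1}-\theta_k)=-\alpha_km_k$:
\begin{equation}\label{eq:energy}
W_{k+1}-W_k=\theta_k^T(H_k-H_{k-1})\theta_k-\alpha_km_k^T(\theta_k+\theta_{k+1}).
\end{equation}

\section{Proof of Theorem~\ref{thm:div}}\label{app:div}

We take $d=4$, and explain the extension to $d>4$ at the end of Step~2. Fix $\kappa=10^{-5}$.

\medskip\noindent\textbf{Step 1: A vector field that tours the axes}

Take a smooth simple closed curve through $e_1,\dots,e_4$ in the cap $\{u\in\mathbb S^3:\one^Tu>1/2\}$. Its normal bundle is orientable, hence trivial. So a tubular neighborhood inside the cap has smooth coordinates $(\vartheta,y)\in(\R/\mathbb Z)\times\R^2$, with the curve at $y=0$. Put $V=\norm y^2$, and extend $\vartheta$ and $V$ to the cone over this neighborhood as functions of $\theta/\norm\theta$. After rescaling $y$, there is $\eta_1>0$ such that
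\begin{equation}\label{eq:axis}
V(\theta)\le4,\quad|\vartheta(\theta)-\vartheta(e_i)|\le\eta_1\quad\Longrightarrow\quad\sum_{j\ne i}\theta_j^2\le\kappa^2\theta_i^2 .
\end{equation}

Let $b$ be a smooth function of $V$ that equals $1$ for $V\le4$ and $0$ for $V\ge5$. For $\Lambda\ge1$ define
\[
G=\vartheta-\Lambda V\pmod1,\qquad f(\theta)=\norm\theta^2b^2\,\nabla G(\theta),
\]
and extend $f$ by zero outside the cone. Then $f$ is homogeneous of degree one and smooth away from the origin, and $\theta^Tf(\theta)=0$.

We have $\nabla V\ne0$ on $\{1\le V\le4\}$, and $\nabla G\ne0$ because $\partial G/\partial\vartheta=1$. Also,
\[
\nabla V^TH^{-1}\nabla G=\nabla V^TH^{-1}\nabla\vartheta-\Lambda\,\nabla V^TH^{-1}\nabla V .
\]
By compactness and homogeneity, we can fix a large $\Lambda$ and then $c_1,\delta_0\in(0,1)$ with the following property. Suppose that $V(\theta)\le4$, that $\norm{F-f(\theta)}\le\delta_0\norm\theta$, and that $H$ is diagonal with entries in $[\kappa\rho/4,2\rho]$ for some $\rho>0$. Then
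\begin{equation}\label{eq:signs}
\nabla G(\theta)^TH^{-1}F\ge\frac{c_1}\rho,\qquad\text{and}\qquad\nabla V(\theta)^TH^{-1}F\le-\frac{c_1}\rho\ \text{ if }V(\theta)\ge1 .
\end{equation}
Set $S=(4\Lambda+3)/c_1$, and decrease $\delta_0$ so that $\delta_0S\le10^{-5}$.

\medskip\noindent\textbf{Step 2: Constructing the MDP}

The trajectory starts at a root $o$ with $Q(o;\cdot)=0$. From the root it moves with probability $p$ to a uniformly chosen \emph{anchor}, and otherwise to a \emph{decision state}. Only the decision state offers a choice of action. Each action leads into a \emph{loop} that ends at the root. All rewards are zero, and $\gamma=1-n^{-2}$. The constants $n$, $\iota$ and $p$ are chosen below.

\emph{Anchors.} There is one anchor for each $\psi\in\{e_1,\dots,e_4\}\cup\{\pm\sqrt\kappa\}^4$, with linear feature $\psi/\sqrt{1-\gamma}$. With probability $1/2$ it returns to itself, and this transition gives $g=\psi\psi^T\theta$. Otherwise it follows a deterministic path of $n'=\lceil n^2/\kappa\rceil$ steps to the root, along which the feature decreases linearly to zero. Step $j=0,\dots,n'-1$ of this path gives
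\[
g=\Big(1-\frac j{n'}\Big)\Big(1-\frac j{n'}+\frac{\gamma}{n'(1-\gamma)}\Big)\psi\psi^T\theta,
\]
and the scalar factor lies in $[0,1+\kappa]$.

\emph{Loops.} Let $q_1,q_2$ be homogeneous of degree one and smooth away from the origin. Their loop is a deterministic path of $3n$ steps ending at the root. Along it, $Q=xq_1+yq_2$, where $(x,y)$ traverses the triangle $(0,0)\to(1,0)\to(0,1)\to(0,0)$ in $n$ equal steps per side. Each step has $\norm g=O(\norm\theta/n)$. At a fixed $\theta$, the sum of $-g$ along the loop is within $O(\norm\theta/n)$ of
\[
\oint(x\nabla q_1+y\nabla q_2)(q_1\,\mathrm dx+q_2\,\mathrm dy)=\tfrac12(q_2\nabla q_1-q_1\nabla q_2),
\]
which we call the field of the loop. For a unit vector $u$, the linear functions $q_1=f(u)^T\theta$ and $q_2=2u^T\theta$ give the field
\[
f_u(\theta)=(u^T\theta)f(u)-(f(u)^T\theta)u .
\]
This equals $f(\theta)$ when $u=\theta/\norm\theta$, and it is uniformly continuous in $u$.

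\emph{Actions.} Let $\mathcal N$ be a finite net of $\mathbb S^3$ that contains $\pm e_1,\dots,\pm e_4$.

(a) For each $u\in\mathcal N$ there are two actions. The first has feature $\iota u$ and a linear loop with field $f_u/(1-\varrho)$. The second has feature $0$ and a linear loop with the opposite field. The greedy action is the first action of a net point closest to $\theta/\norm\theta$. Uniform exploration has mean field zero. So the mean field is $f_u(\theta)$ for a closest net point $u$.

(b) An action is a pair $(j,u)$ with $j\in\{\pm e_1,\dots,\pm e_4\}$ and $u\in\mathcal N$. It has feature $\iota j$ and a linear loop with field $f_u$. For $w\in\R^4$ with $\norm w\le3$, the policy draws $j$ and $u$ independently, with
\[
\Pr(j=\pm e_i)=\frac18\pm\frac{w_i-\norm w^2/2}{100},\qquad\Pr(u)\propto\exp(\lambda u^Tw),\quad\lambda\ge1 .
\]
For general $w$, first apply a smooth compactly supported map into the ball of radius $4$ that is the identity on the ball of radius $3$. All action probabilities are then bounded below, and the score is bounded and Lipschitz. Set $w_1=e_1$ and $w^*(\theta)=\theta/\one^T\theta$. On $\{V\le4\}$ we have $1/2\le\norm{w^*}\le2$.

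(c) There is one action, with $Q=0$. Its loop has $q_1=\pi^{-1/2}\norm\theta b\sin(2\pi G)$ and $q_2=\pi^{-1/2}\norm\theta b\cos(2\pi G)$. Its field is exactly $f$.

\emph{Choice of constants.} Take $\mathcal N$ fine, and in (b) take $\lambda$ large and then $\eta_0\in(0,1/2)$ small. The mean field under $\pi_t$ is then within $\delta_0\norm{\theta_t}/2$ of $f(\theta_t)$. This holds always in (a) and (c), and in (b) whenever
\begin{equation}\label{eq:track}
V(\theta_t)\le4\quad\text{and}\quad\norm{w_t-w^*(\theta_t)}_\infty\le\eta_0 .
\end{equation}
The step out of the root has $g=0$, and the step out of the decision state has $\norm g\le\iota^2\norm\theta$. So for $n$ large and $\iota$ small, every transition satisfies
\begin{equation}\label{eq:gbound}
|g_{t,i}|\le|\theta_{t,i}|+3\kappa\norm{\theta_t}.
\end{equation}

Let $M(z;\theta)$ be the expected sum of $g$, at fixed $\theta$, from $z$ until the root is reached, with $M(o;\cdot)=0$. It does not depend on the policy. It is homogeneous and Lipschitz in $\theta$. Put $\chi_t=1\{z_t=o\}$ and $F_t=-\E[M(z_{t+1};\theta_t)|\mf_t]$. Then Lemma~\ref{lem:dec} applies with $\bar g_t=-\chi_tF_t$. Taking $n$ large, $\iota$ small and finally $p$ small, we obtain
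\begin{equation}\label{eq:F}
\norm{F_t-f(\theta_t)}\le\delta_0\norm{\theta_t}\quad\text{if }\chi_t=1,
\end{equation}
subject to \eqref{eq:track} in case (b).

From every state, each anchor $e_i$ is reached within a bounded number of steps with probability bounded below. This gives Assumption~\ref{asp:exc}. To meet the normalization in Assumption~\ref{asp:hom}, multiply $Q$ by a small constant. Since the rewards are zero, this has the same effect on the iterates as changing $\eps$ and $\eps'$, which are arbitrary. We may therefore work with the unnormalized $Q$. For $d>4$, also include anchors for $e_5,\dots,e_d$. The extra coordinates start at zero and stay there, and the argument below is unchanged. In (c), multiply $q_1,q_2$ by a smooth cutoff of degree zero, equal to one near the span of $e_1,\dots,e_4$ and zero near its orthogonal complement, to keep them smooth on $\R^d\setminus\{0\}$.

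\medskip\noindent\textbf{Step 3: Bounding the noise}

Let $Z_t=R+\tau_t$ and $\sigma_t=\sum_{k<t}\alpha_k\chi_k$. By Lemma~\ref{lem:ams}(i), $\norm{\theta_t}\le2BZ_t$. In Steps 3 and 4, $C$ denotes constants that depend only on the MDP and the TD hyper-parameters. We choose $\eta>0$ small relative to these constants, and then $R\ge1/\eta$ large.

Let $L$ be the mean return time to the root. It does not depend on the policy, because all loops have the same length. Let $T$ be the first time with $\tau_T\ge\eta R$. We claim that the following hold with probability tending to one as $R\to\infty$, uniformly over policies:
\begin{align}
&\Big\|\sum_{k<t}\alpha_k(m_k+\chi_kF_k)\Big\|\le\eta Z_t^2,\qquad|\tau_t-L\sigma_t|\le\eta Z_t&&(t\ge1),\label{eq:noise}\\
&h_{t-1,i}\ge0.994\max\{|\theta_{t,i}|,\kappa\norm{\theta_t}\}-C\eta Z_t&&(t\ge T).\label{eq:record}
\end{align}

In Lemma~\ref{lem:dec} we have $\norm{D_{k+1}},\norm{\zeta_k}\le CZ_k$ and $\norm{\xi_k}\le C\alpha_k$. So the right side of \eqref{eq:decsum} is at most $CZ_t$. On the range $Z_t\le2^lR$, the martingale $\sum_{k<t}\alpha_kD_{k+1}$ has second moment at most $C(2^lR)^3$. By Doob's inequality, its norm exceeds $\eta(2^{l-1}R)^2/2$ on that range with probability at most $C/(\eta^22^lR)$. Summing over $l\ge1$ proves the first bound in \eqref{eq:noise}.

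For the second bound, let $\ell(z)$ be the mean hitting time of the root. Then $\E[1+\ell(z_{t+1})|\mf_t]=\ell(z_t)+L\chi_t$, so
\begin{equation}\label{eq:clock}
1-L\chi_t=\ell(z_t)-\ell(z_{t+1})+(\text{a bounded martingale difference}).
\end{equation}
The same argument applies, now with second moment at most $C2^lR$.

For \eqref{eq:record}, choose $n_2$ with $1-\beta_2^{n_2}\ge0.99$. From any state, a given anchor makes $n_2$ consecutive self-transitions within a bounded number of steps with probability bounded below. For $t\ge T$, at least $\eta Z_t/(2\alpha)-1$ times $k<t$ satisfy $\tau_t-\tau_k\le\eta Z_t$. The probability that some anchor has no such run during these times is at most $Ce^{-\eta Z_t/C}$. The sum of this bound over $t$ tends to zero as $R\to\infty$.

At these times $\norm{\theta_k-\theta_t}\le2B\eta Z_t$. Applying Lemma~\ref{lem:ams}(iii) to the anchors $e_i$ and $\sqrt\kappa\operatorname{sign}(\theta_t)$, with $\operatorname{sign}0=1$, gives \eqref{eq:record}.

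\medskip\noindent\textbf{Step 4: Establishing divergence}

Assume \eqref{eq:noise} and \eqref{eq:record}. The rest of this step is deterministic. Let $\rho_t=(\Tr H_{t-1}^3)^{1/3}$, which is nondecreasing. We prove by induction that, for all $t\ge T$,
\begin{equation}\label{eq:ind}
V(\theta_t)\le3,\qquad3W_t\ge0.9\rho_t^3,\qquad\sigma_t\le100S\rho_t .
\end{equation}

For $k\le T$ we have $\norm{\theta_k-Re_1}\le C\eta R$, and hence $V(\theta_k)\le1$. By \eqref{eq:gbound}, \eqref{eq:record} and Lemma~\ref{lem:ams}(ii), $h_{T-1,1}\in[0.99R,1.01R]$ and the other denominators are at most $0.01R$. Also $\sigma_T\le\eta R+\alpha$. So \eqref{eq:ind} holds at $T$.

Suppose that \eqref{eq:ind} holds on $[T,t]$, and let $k$ be in this range. Since $W_k\le\rho_k\norm{\theta_k}^2$, we have $\norm{\theta_k}\ge\rho_k/2$. By \eqref{eq:noise} and $\rho_k\ge0.99R$, we have $Z_k\le(3+200LS)\rho_k$. Therefore
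\begin{equation}\label{eq:growth}
\norm{\theta_k}\ge cZ_k,\qquad c:=\frac1{6+400LS},
\end{equation}
and this also holds for $k<T$. Thus $\rho_k$, $\norm{\theta_k}$ and $Z_k$ are comparable up to a factor $C$. For small $\eta$, \eqref{eq:record}, \eqref{eq:gbound} and Lemma~\ref{lem:ams}(ii) now give
\begin{equation}\label{eq:comp}
h_{k-1,i}\ge0.99|\theta_{k,i}|,\qquad\norm{\theta_k}\le2.1\rho_k,\qquad\kappa\rho_k/4\le h_{k-1,i}\le h_{k,i}\le2\rho_k .
\end{equation}

Next, \eqref{eq:F} holds at all times up to $t$. In case (b) this follows from Step~5, which uses only \eqref{eq:growth} and $V(\theta_k)\le3$ for $k\le t$. One update changes $\theta/\norm\theta$ by $O(1/R)$. So the segment from $\theta_t$ to $\theta_{t+1}$ stays in $\{V\le4\}$, and we can lift $\vartheta$ and $G$ to real values along the path.

For $\Phi\in\{V,G\}$ and $T\le t'\le t$, we claim that
\begin{equation}\label{eq:test}
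\Big|\Phi(\theta_{t+1})-\Phi(\theta_{t'})-\sum_{k=t'}^t\alpha_k\chi_k\nabla\Phi(\theta_k)^TH_k^{-1}F_k\Big|\le C\eta\Big(\frac{Z_t}{Z_{t'}}\Big)^3 .
\end{equation}
Indeed, $\norm{\nabla\Phi}\le C/Z_{t'}$ and $\norm{\nabla^2\Phi}\le C/Z_{t'}^2$ along this part of the path, whose length is at most $CZ_t$. The second-order Taylor remainders therefore sum to at most $CZ_t/Z_{t'}^2\le C\eta Z_t/Z_{t'}$. Since $H_k$ is monotone, the vectors $y_k=H_k^{-1}\nabla\Phi(\theta_k)$ have size and total variation at most $CZ_t/Z_{t'}^3$. By \eqref{eq:abel} and \eqref{eq:noise}, replacing $-m_k$ by $\chi_kF_k$ in the first-order terms costs at most $C\eta Z_t^3/Z_{t'}^3$. This proves \eqref{eq:test}.

We now verify the three parts of \eqref{eq:ind} at time $t+1$.

\emph{The first part.} Suppose that $V(\theta_{t+1})>3$. Let $t'$ be the last time in $[T,t]$ at which $V(\theta_{t'})\le2$ or $Z_{t'}\le Z_{t+1}/2$. Then $V(\theta_k)\ge1$ on $[t',t]$, and $Z_t\le3Z_{t'}$. By \eqref{eq:signs} and \eqref{eq:test},
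\[
V(\theta_{t+1})\le V(\theta_{t'})-c_1\frac{\sigma_{t+1}-\sigma_{t'}}{\rho_t}+C\eta .
\]
If $V(\theta_{t'})\le2$, the right side is less than $3$. Otherwise $Z_{t'}\le Z_{t+1}/2$, and \eqref{eq:noise} gives $\sigma_{t+1}-\sigma_{t'}\ge Z_{t+1}/(4L)\ge\rho_t/C$. The right side is again less than $3$ for small $\eta$. This is a contradiction.

\emph{The second part.} Let $k\le t$. For large $R$ we have $\eps\le\kappa\norm{\theta_k}$. If $h_{k,i}>h_{k-1,i}$, then Lemma~\ref{lem:ams}(ii) and \eqref{eq:gbound} give $h_{k,i}\le|\theta_{k,i}|+4\kappa\norm{\theta_k}$. In all cases, therefore,
\[
h_{k,i}^3-h_{k-1,i}^3\le3\big(\theta_{k,i}^2+9\kappa\norm{\theta_k}^2\big)(h_{k,i}-h_{k-1,i}).
\]
Combine this with \eqref{eq:energy}, sum over $k\le t$, and use $3W_1-\rho_1^3=3\eps R^2-4\eps^3\ge0$. We get
\[
3W_{t+1}-\rho_{t+1}^3\ge-27\kappa\max_{k\le t}\norm{\theta_k}^2\Tr H_t-3\sum_{k\le t}\alpha_km_k^T(\theta_k+\theta_{k+1}).
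\]
Here $\max_{k\le t}\norm{\theta_k}\le2.1\rho_t$ and $\Tr H_t\le4\rho_{t+1}$. So the first term is at least $-0.005\rho_{t+1}^3$.

For the sum, replacing $\theta_{k+1}$ by $\theta_k$ costs at most $CZ_t^2\le C\eta Z_t^3$. Apply \eqref{eq:abel} with $y_k=\theta_k$, then \eqref{eq:F} and $\theta^Tf(\theta)=0$:
\[
\sum_{k\le t}\alpha_km_k^T(\theta_k+\theta_{k+1})\le2\delta_0\sigma_{t+1}(2.1\rho_t)^2+C\eta Z_t^3\le(900\delta_0S+C\eta)\rho_t^3 .
\]
We used $\sigma_{t+1}\le\sigma_t+\alpha\le101S\rho_t$. Since $\delta_0S\le10^{-5}$, it follows that $3W_{t+1}\ge0.9\rho_{t+1}^3$.

\emph{The third part.} Suppose that $\sigma_{t+1}>100S\rho_{t+1}$. Let $t'$ be the last time with $\sigma_{t'}\le\sigma_{t+1}-S\rho_{t+1}$. Then $\sigma_{t'}\ge98S\rho_{t+1}$. Hence $T<t'\le t$, and the induction hypothesis gives
\begin{equation}\label{eq:stall}
\rho_{t'}\ge0.98\rho_{t+1}.
\end{equation}
In particular $Z_t\le CZ_{t'}$. By \eqref{eq:signs} and \eqref{eq:test}, $G$ increases by at least $c_1S-C\eta\ge4\Lambda+2$ between $t'$ and $t+1$. So $\vartheta=G+\Lambda V$ increases by at least $2$, in steps of size $O(1/R)$.

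For each $i$ there is thus a time $k\in[t',t]$ at which \eqref{eq:axis} applies. At that time, \eqref{eq:comp} gives
\[
0.3\rho_{t'}^3\le W_k\le(1+4\kappa)h_{k-1,i}\theta_{k,i}^2\le\frac{1+4\kappa}{0.99^2}\,h_{k-1,i}^3 .
\]
Hence $h_{t,i}^3\ge0.29\rho_{t'}^3$ for each of the four coordinates, and so $\rho_{t+1}^3\ge1.16\rho_{t'}^3$. This contradicts \eqref{eq:stall}, because $1.16\cdot0.98^3>1$.

The induction is complete, and \eqref{eq:growth} holds at all times. This proves (a) and (c), and it proves (b) subject to the next step.

\medskip\noindent\textbf{Step 5: The actor tracks the critic}

Call a time $t$ \emph{regular} if $V(\theta_k)\le3$ and $\norm{\theta_k}\ge cZ_k$ for all $k\le t$. We show that, with probability at least $1-\delta/2$, \eqref{eq:track} holds at every regular time. Here $C$ may also depend on $\beta_1',\beta_2',\eps'$, but not on $\alpha'$ or $R$. Write $B'=(1-\beta_2')^{-1/2}$.

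We always have $\norm{g'_t}\le CZ_t$, and so $h'_{t,i}\le CZ_t$. If $t$ is regular and $\norm{w_t}<3$, the definition of the policy gives
\begin{equation}\label{eq:actor}
\E[g'_t|\mf_t]=-\chi_t\frac{(1-p)\iota}{50}(\one^T\theta_t)\big(w_t-w^*(\theta_t)\big),\qquad\one^T\theta_t\ge cZ_t/2 .
\end{equation}
Also, $\alpha_k/Z_k\le\min\{\alpha/R,1/(k-1)\}$ and $\nu'<1$. Hence, for fixed $\alpha'$,
\begin{equation}\label{eq:slow}
\sup_k\frac{\alpha_k}{\alpha'_kZ_k}\to0\quad\text{as }R\to\infty .
\end{equation}

We first bound the actor's denominators from below. Suppose that $z_t=o$ and $\norm{w_t}<3$, and fix $i$. Some $j$ has $|j^T\theta_t|\ge\norm{\theta_t}/2$. The $i$th components of the scores of the actions $(j,e_i)$ and $(j,-e_i)$ differ by $2\lambda\ge2$. So one of these actions gives $|g'_{t,i}|\ge\iota\norm{\theta_t}/2$.

The root is reached within a bounded number of steps with probability bounded below, and action probabilities are bounded below. We can therefore choose $t_0\ge4$, independent of $\alpha'$ and $R$, for which the following holds with probability at least $1-\delta/4$. For all $i$ and $t\ge t_0$, some $k\in[t/2,t]$ has $\norm{w_k}\ge3$ or $|g'_{k,i}|\ge\iota\norm{\theta_k}/2$. By Lemma~\ref{lem:ams}(iii), it follows that
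\begin{equation}\label{eq:hlow}
h'_{t,i}\ge Z_t/C
\end{equation}
at every regular $t\ge t_0$ with $\max_{k\le t}\norm{w_k}<3$.

Let $\lambda_0=\eta_0/(16B')$ and $\alpha'\le\lambda_0/t_0$. Cut the times from $t_0$ onward into consecutive blocks on which $\sum\alpha'_k\in[\lambda_0,2\lambda_0]$. By \eqref{eq:slow}, $Z_k$ changes within a block by a factor $1+o(1)$. Along regular times, $w^*(\theta_k)$ changes within a block by at most $C\sum\alpha_k/Z_k=o(1)$. Both statements are uniform over blocks as $R\to\infty$.

Fix $\eta'>0$. Call a block starting at $t$ \emph{good} if $\sum\alpha'_k\chi_k\ge\lambda_0/(2L)$ over the block, and all partial sums of $\alpha'_k(m'_k-\E[g'_k|\mf_k])$ in the block have norm at most $\eta'Z_t$. Apply \eqref{eq:clock}, the actor's version of \eqref{eq:mom}, summation by parts and Azuma's maximal inequality. For small $\alpha'$, they bound the probability that the block is not good by $C\exp(-c't^{\nu'}/\alpha')$, where $c'>0$ depends on $\eta'$. So for small $\alpha'$, all blocks are good with probability at least $1-\delta/4$.

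Write $d_{k,i}=w_{k,i}-w_i^*(\theta_k)$. We show by induction that $\max_i|d_{k,i}|\le3\eta_0/4$ at the start of each block, as long as the times are regular. This suffices, because $d_{k,i}$ moves by at most $2\lambda_0B'+o(1)\le\eta_0/4$ within a block. In particular, $\norm{w_k}\le2+2\eta_0<3$ throughout that block.

Up to time $t_0$ we have $|d_{k,i}|\le\eta_0/4$, since $d_{1,i}=0$. A coordinate that starts a block with $|d_{k,i}|\le\eta_0/2$ ends it with $|d_{k,i}|\le3\eta_0/4$. Now suppose that $d_{k,i}>\eta_0/2$ at the start, so that $d_{k,i}\ge\eta_0/4$ throughout the block. By \eqref{eq:actor} and $h'_{k,i}\le CZ_k$,
\[
\sum\alpha'_k\frac{\E[g'_{k,i}|\mf_k]}{h'_{k,i}}\le-\frac1C .
\]
By \eqref{eq:abel} and \eqref{eq:hlow}, the remaining part of the displacement of $w_{k,i}$ is at most $C\eta'$. For $\eta'$ small and $R$ large, $d_{k,i}$ therefore decreases over the block. The case $d_{k,i}<-\eta_0/2$ is symmetric.

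This proves \eqref{eq:track} at all regular times. Taking $R$ large enough that \eqref{eq:noise} and \eqref{eq:record} hold with probability at least $1-\delta/2$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:three}}

It suffices to treat the grouped variant, since for $d\le3$ we can take singleton groups. The grouped denominators satisfy Lemma~\ref{lem:ams}(i), and by Lemma~\ref{lem:ams}(ii),
\begin{equation}\label{eq:hmax}
\norm{h_t}_\infty\le\eps+r_{\max}+2\max_{k\le t}\norm{\theta_k}.
\end{equation}
Below, $c$ and $C$ denote positive constants.

\medskip\noindent\textbf{Step 1: Dissipation along the trajectory}

Let $t_1=1$ and $t_{j+1}=t_j+n_j$, where $n_j=\lceil t_j^{\nu/2}\rceil$. Put $\lambda_j=\alpha_{t_j}n_j$. Then $\lambda_j\le2\alpha t_j^{-\nu/2}$ and $\sum_j\lambda_j=\infty$. Sums over $k$ in Steps 1 and 2 run over the window $t_j\le k<t_{j+1}$.

Fix a unit vector $u$, and split the window into blocks of length $n_0$. By Assumption~\ref{asp:exc} and Azuma's inequality, $\sum_kQ(z_k;u)^2\ge cn_j$ except with probability $Ce^{-cn_j}$, which is summable in $j$. The Borel--Cantelli lemma, a finite net of the sphere and the Lipschitz property show that, almost surely, for all large $j$,
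\[
\sum_kQ(z_k;\theta)^2\ge cn_j\norm\theta^2\quad\text{for all }\theta\in\R^d .
\]
We work on this event, with $j$ large. Write $\theta=\theta_{t_j}$ and $q_k=Q(z_k;\theta)$. Since $2q_kq_{k+1}\le q_k^2+q_{k+1}^2$,
\begin{equation}\label{eq:tele}
\sum_kq_k(q_k-\gamma q_{k+1})\ge(1-\gamma)\sum_kq_k^2-\norm\theta^2\ge cn_j\norm\theta^2 .
\end{equation}

In the window we have $\norm{\theta_k-\theta}\le C\lambda_j$, and $\alpha_k/\alpha_{t_j}\to1$ uniformly. Assumption~\ref{asp:hom} gives
\[
\theta^Tg_k=q_k\big(q_k-\gamma q_{k+1}-r(z_k)\big)+O\big(\lambda_j(1+\norm\theta)\big).
\]
Since $\norm{\theta_{k-l}}\le\norm{\theta_k}+Cl$ and the momentum weights decay geometrically, $\norm{m_k}\le C(1+\norm{\theta_k})$. By \eqref{eq:mom}, $\sum_km_k=\sum_kg_k+O(1+\norm\theta)$. Combining these facts with \eqref{eq:tele} gives
\begin{align}
\sum_k\alpha_km_k^T(\theta_k+\theta_{k+1})&\ge\lambda_j\big(2c\norm\theta^2-2r_{\max}\norm\theta-o(1)(1+\norm\theta^2)\big)\nonumber\\
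&\ge\lambda_j\big(c\norm\theta^2-b_j\big),\label{eq:diss}
\end{align}
where $0\le b_j=Cr_{\max}^2+o(1)$.

\medskip\noindent\textbf{Step 2: The effect of the growing denominators}

Let $H^-=H_{t_j-1}$, $H^+=H_{t_{j+1}-1}$ and $\Delta_j=\log\det H^+-\log\det H^-$. In the window, $\theta_{k,i}^2\le\theta_i^2+C\lambda_j(1+\theta_i^2)$. Also $h_i^+-h_i^-\le h_i^+\Delta_j$. Summing \eqref{eq:energy} and using \eqref{eq:diss}, we obtain
\begin{equation}\label{eq:window}
W_{t_{j+1}}\le(1+\epsilon_j)\theta^TH^+\theta+\epsilon_j\Tr H^+-\lambda_j(c\norm\theta^2-b_j),\qquad\epsilon_j=C\lambda_j\Delta_j .
\end{equation}
By \eqref{eq:hmax}, $\norm{h_t}_\infty\le Ct$. So the $\Delta_j$ with $t_j\in[2^l,2^{l+1})$ add up to $O(l+1)$, while the corresponding $\lambda_j$ are $O(2^{-l\nu/2})$. Hence $\sum_j\epsilon_j<\infty$.

\medskip\noindent\textbf{Step 3: Establishing boundedness}

If there are fewer than three groups, add empty groups with constant denominator $\eps$. Let $\Pi(H)$ be the product of the three group denominators, and put
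\[
\Psi(\theta,H)=\theta^TH\theta/\Pi(H).
\]
Each term of $\Psi$ is some $\theta_i^2$ divided by the denominators of the two other groups. So $\Psi$ is nonincreasing in $H$.

Let $\Psi_j=\Psi(\theta_{t_j},H^-)$, and let $M_j\ge M_j'\ge M_j''$ be the group denominators of $H^+$. Divide \eqref{eq:window} by $\Pi(H^+)$. Then use $\norm\theta^2\ge\theta^TH^+\theta/M_j$ and $\Psi(\theta,H^+)\le\Psi_j$. For large $j$,
\[
\Psi_{j+1}\le\Big(1+\epsilon_j-\frac{c\lambda_j}{M_j}\Big)\Psi_j+\frac{\lambda_j}{M_j}\cdot\frac{b_j}{\eps M_j'}+\frac{d\,\epsilon_j}{\eps^2}.
\]
By \eqref{eq:hmax} and Lemma~\ref{lem:ams}(i), $M_j\le C\sum_{l\le j}\lambda_l$. The Abel--Dini theorem then gives $\sum_j\lambda_j/M_j=\infty$. Since $\sum_j\epsilon_j<\infty$, unrolling the recursion yields
\begin{equation}\label{eq:psi}
\limsup_j\Psi_j\le C\limsup_j\,b_j/M_j' .
\end{equation}

Finally, let $R_j=\max_{l\le j+1}\norm{\theta_{t_l}}$. We have
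\[
\norm{\theta_{t_{j+1}}}^2\le W_{t_{j+1}}/M_j''=\Psi_{j+1}M_jM_j',\qquad M_j'\le M_j\le C(1+R_j).
\]
If $M_j'$ is bounded, this gives $\norm{\theta_{t_{j+1}}}^2\le C(1+R_j)$, with a constant that depends on the sample path. If $M_j'\to\infty$, then $\Psi_j\to0$ by \eqref{eq:psi}, and so $\norm{\theta_{t_{j+1}}}^2\le o(1)(1+R_j)^2$. In either case, evaluating at the indices where $R_j=\norm{\theta_{t_{j+1}}}$ shows that $R_j$ is bounded. The movement within a window tends to zero, so $\sup_t\norm{\theta_t}<\infty$.

If $r_{\max}=0$, then $b_j\to0$ and hence $\Psi_j\to0$. Since $M_j$ is bounded, $\theta_t\to0$. \qed

\section{Proof of Proposition~\ref{prop:plain}}

Use the windows of the previous proof, and write $\theta=\theta_{t_j}$. Since $\norm{g_k}\le2\norm{\theta_k}$, we have $\norm{\theta_k-\theta}\le C\lambda_j\norm\theta$ in the window. Hence
\[
g_k^T(\theta_k+\theta_{k+1})=2q_k(q_k-\gamma q_{k+1})+O(\lambda_j\norm\theta^2).
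\]
Sum the identity $\norm{\theta_{k+1}}^2-\norm{\theta_k}^2=-\alpha_kg_k^T(\theta_k+\theta_{k+1})$ over the window, and apply \eqref{eq:tele}. This gives $\norm{\theta_{t_{j+1}}}^2\le(1-c\lambda_j)\norm{\theta_{t_j}}^2$ for all large $j$. Since $\sum_j\lambda_j=\infty$, we conclude that $\theta_t\to0$. \qed

\section{Proof of Theorem~\ref{thm:fixed}}

Let $x_t=\theta_t-\theta^*$ and $L=\log(e/\delta)$. The letter $K$ denotes polynomials in the quantities listed in the theorem, and may change from line to line. Fix a level
\[
R\ge3+\norm{x_1}+r_{\max}+2\norm{\theta^*}+\eps+\sqrt dB\alpha,
\]
and let $N$ be the first time with $\norm{x_N}>R$. For $t<N$ we have $\norm{g_t},\norm{m_t}\le3R$ and $\norm{h_t}_\infty\le4R$.

\medskip\noindent\textbf{Step 1: Bounding the noise}

Let $G(z;\theta)$ be the conditional mean of \eqref{eq:g} given $z_t=z$ and $\theta_t=\theta$. Its mean under $\mu$ is $A(\theta-\theta^*)$. The function
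\[
M(z;\theta)=\sum_{k\ge0}\big(P^kG(\cdot;\theta)(z)-A(\theta-\theta^*)\big)
\]
is $4t_{\rm mix}$-Lipschitz in $\theta$ and is bounded by $K(1+\norm\theta)$. It satisfies the hypothesis of Lemma~\ref{lem:dec} with $\bar g_t=Ax_t$. Therefore $\norm{\xi_t}\le K\alpha_t$, and
\begin{equation}\label{eq:Dbound}
\norm{D_{t+1}},\ \norm{\zeta_t}\le K\Big(1+\max_{k\le t}\norm{x_k}\Big).
\end{equation}

We pass to continuous time. On $[\tau_t,\tau_{t+1})$ set $H(s)=H_t$ and $m(s)=m_t$, and let $x(s)$ interpolate linearly from $x_t$ to $x_{t+1}$. Then $H\dot x=-m$ almost everywhere.

Fix $\lambda>0$. Let $I\subset[0,\tau_N)$ be an interval of length at most $\lambda$ that starts in $[\tau_t,\tau_{t+1})$. The complete steps in $I$ have $\sum\alpha_k^2\le\alpha_t\lambda$. The two end pieces contribute at most $KR\alpha_t$ to $\int_I(m-Ax)$, and the interpolation contributes at most $K\alpha_t\lambda$. Apply \eqref{eq:decsum}, Azuma's maximal inequality for the martingale stopped at $N$, and a union bound over $t$ and the coordinates. With probability at least $1-\delta$, all such intervals satisfy
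\begin{equation}\label{eq:int}
\Big\|\int_I(m-Ax)\Big\|\le K\Big(R\sqrt{\alpha_t\lambda\log(4dt^2/\delta)}+R\alpha_t+\alpha_t\lambda\Big).
\end{equation}
Since $\alpha_t\log t\le\alpha/\nu$, the right side is at most $\Xi:=KR\sqrt{\lambda L}$ when $1\le\lambda\le R$.

\medskip\noindent\textbf{Step 2: A potential that decreases when the denominators grow}

Let $k(r)=\lambda^{-2}\min(r,2\lambda-r)$ on $[0,2\lambda]$. For $2\lambda\le s<\tau_N$, define
\[
p=k*m,\qquad y=k*x,\qquad u=H^{-1}p,\qquad U=p^TH^{-1}p .
\]
The kernel $k$ is the convolution of two uniform densities on $[0,\lambda]$, and $k'=\pm\lambda^{-2}$ on its two halves. Hence
\begin{equation}\label{eq:smooth}
\norm{p-Ay}\le\Xi/\lambda,\qquad\norm{\dot p-A\dot y}\le2\Xi/\lambda^2,\qquad\norm{x-y}\le2\sqrt dB\lambda .
\end{equation}

Since $\dot y=-k*(H^{-1}m)$ and $|m_i|\le Bh_i$, we have
\[
|u_i(s)+\dot y_i(s)|\le B\Big(1-\frac{h_i(s-2\lambda)}{h_i(s)}\Big).
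\]
Using $(1-r)^2\le\log(1/r)$ for $r\in(0,1]$, this gives $\norm{u+\dot y}^2\le B^2\Delta(s)$, where
\[
\Delta(s)=\log\det H(s)-\log\det H(s-2\lambda),\qquad\int_{2\lambda}^{\tau_N}\Delta\le2\lambda d\log(4R/\eps).
\]

The function $p$ is continuous, so $U$ can only decrease when $H$ jumps. Between jumps,
\[
\dot U=2u^T\dot p\le-2u^TAu+2\norm u\big(2\norm{u+\dot y}+2\Xi/\lambda^2\big).
\]
Now use $u^TAu\ge\bar\omega\norm u^2$, Young's inequality, and $\norm u^2\ge U/(4R)$. We obtain
\begin{equation}\label{eq:U}
\dot U\le-\frac{\bar\omega}{4R}U+\frac8{\bar\omega}\Big(B^2\Delta+\frac{\Xi^2}{\lambda^4}\Big).
\end{equation}

\medskip\noindent\textbf{Step 3: Establishing boundedness}

Take $\lambda=R^{3/4}$. Up to time $2\lambda$, Lemma~\ref{lem:ams} bounds $\norm x$ and $\norm h_\infty$ by $K\lambda$. If $2\lambda<\tau_N$, then $U(2\lambda)\le B^2\Tr H(2\lambda)\le K\lambda$, and integrating \eqref{eq:U} gives
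\[
U\le K\big(\lambda\log R+R\,\Xi^2/\lambda^4\big).
\]
We have $\norm p^2\le4RU$ and $\bar\omega\norm y\le\norm{Ay}$. By \eqref{eq:smooth}, for all $s<\tau_N$,
\[
\frac{\norm{x(s)}^2}{R^2}\le K\Big(\frac{\lambda\log R}R+\frac{R^2L}{\lambda^3}+\frac L\lambda+\frac{\lambda^2}{R^2}\Big)\le K\,\frac{L+\log R}{R^{1/4}} .
\]
Choose $R=K'L^4$ with a large enough polynomial $K'$. The right side is then at most $1/4$, and continuity of $x$ forces $N=\infty$. This proves the tail bound. It also shows that $X=\sup_t\norm{x_t}$ satisfies $\E(1+X)^4\le K$.

\medskip\noindent\textbf{Step 4: Establishing convergence}

Keep this $R$, and now fix any $\lambda>0$. Almost surely, \eqref{eq:int} holds with $\delta$ replaced by $1/n$ for some integer $n$, and its right side tends to zero as $t\to\infty$. On the event $N=\infty$, we may therefore replace $\Xi$ in \eqref{eq:smooth} and \eqref{eq:U} by a function $\Xi(s)\to0$. Also $\Delta(s)\to0$, because $H$ is bounded and monotone.

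By \eqref{eq:U}, $U\to0$. Hence $p\to0$ and $y\to0$, and so $\limsup_s\norm{x(s)}\le2\sqrt dB\lambda$. Letting $\lambda\to0$ and then $\delta\to0$ along sequences proves that $\theta_t\to\theta^*$ almost surely.

For the rate, sum \eqref{eq:dec} over $t\le T$:
\[
A\sum_{t\le T}x_t=\sum_{t\le T}m_t-\sum_{t\le T}D_{t+1}-\zeta_1+\zeta_{T+1}-\sum_{t\le T}\xi_t .
\]
We have $m_{t,i}=(h_{t,i}/\alpha_t)(x_{t,i}-x_{t+1,i})$, and $h_{t,i}/\alpha_t$ is nondecreasing in $t$. Summation by parts gives
\[
\Big|\sum_{t\le T}m_{t,i}\Big|\le2Xh_{T,i}/\alpha_T\le K(1+X)^2T^\nu .
\]
By \eqref{eq:Dbound}, the martingale has second moment at most $KT$, and the terms $\zeta_1,\zeta_{T+1}$ have second moments at most $K$. Finally, $\sum_{t\le T}\norm{\xi_t}\le KT^{1-\nu}$. Dividing by $T$ and using $\norm{A^{-1}}\le1/\bar\omega$ gives the stated bound. \qed

\end{document}
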